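# A one-coordinate proof of linear complexity for the recursions of an $n$D-system

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $n$D-systems approach to polynomial optimization, values $y_t$ of a multidimensional time series are computed from an initial state by means of $n$ recursions of order $m$. Bleylevens, Peeters and Hanzon showed that the number of applications of the recursions grows at least linearly with the total time $|t|$. We prove this by looking at a single coordinate: if no recursion has a zero right-hand side, as their proof also tacitly requires, then the $i$-th recursion must be applied at least $\lfloor t_i/m\rfloor$ times. The proof takes three sentences. The bound implies the original one, and for suitable systems it is attained at every $t$. A linear upper bound is obtained without matrices. For 2D-systems with full recursions and uniform costs, an argument modulo $m$ shows that the optimal cost is exactly $(2m-1)(|t|-2m)+m^2+1$ when $|t|\ge 2m$.

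*Key words:* $n$D-systems, multidimensional recursions, linear complexity, shortest path problem, stable patterns

## 1 Introduction

Let $q$ be a real polynomial in $n$ variables of total degree less than $2d$, and let $\lambda>0$. The stationary points of $q+\lambda(x_1^{2d}+\dots+x_n^{2d})$ can be found from an eigenvalue problem of size $(2d-1)^n$, see Möller and Stetter (1995); Hanzon and Jibetean (2003). Bleylevens et al. (2007) supply the matrix-vector products for this problem by running a system of $n$ difference equations. The cost of their method therefore depends on how often these equations have to be applied to reach a given time instant $t$. Sections 2 and 3 make this precise.

Their Theorem 6.1 states that this number grows at least linearly with $|t|=t_1+\dots+t_n$. Their proof, the only one known to us, compares the gain in total time per step with the total time at the far corner of the initial state. In Section 4 we keep their principle of bounding the progress per step, but apply it on one axis. There only one recursion makes any progress, so that the problem becomes one-dimensional. The original proof is already short, and the saving in length is small. The advantage is that the dimension and the other recursions drop out of the count, while the conclusion becomes stronger and sharp.

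The same paper solves the associated shortest path problem for $n=2$, with full recursions and uniform costs. It does so by classifying so-called stable patterns through a case distinction, solving a relaxed problem with them, and returning to the original problem. In Section 5 one congruence replaces the case distinction, and the optimum is found without any classification. The classification is recovered afterwards. No result of Bleylevens et al. (2007) is used in our proofs.

All lower bounds here, like the original one, concern algorithms which proceed by applying the given recursions. With unrestricted arithmetic, $O(\log t)$ operations suffice for a fixed recursion in one dimension, see Fiduccia (1985); Hyun et al. (2018). For hardness results on nonlinear recurrences, see Parfenov and Vyalyi (2026).

## 2 The $n$D-system

With $m=2d-1$, the first order conditions for the polynomial above take the form $x_i^m=f^{(i)}(x_1,\dots,x_n)$, where $f^{(i)}$ has total degree less than $m$. From now on $n,m\ge1$ are arbitrary integers, and the $f^{(i)}$ are arbitrary polynomials satisfying this degree bound.

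Elements of $\mathbb N_0^n$ are called *time instants* or *points*. They are compared coordinatewise, and $e_1,\dots,e_n$ denote the unit vectors. We write

$$Q=\{0,\dots,m-1\}^n,\qquad L_k=\{t\in\mathbb N_0^n : |t|=k\},\qquad \Delta_k=L_0\cup\dots\cup L_k .$$

Let $f^{(i)}=\sum_{a\in S_i}c_{i,a}x^a$, where $S_i\subseteq\Delta_{m-1}$ is the set of exponents that occur. Reading $x_i$ as the shift along the $i$-th axis gives the recursions

$$y_{s+me_i}=\sum_{a\in S_i}c_{i,a}\,y_{s+a},\qquad s\in\mathbb N_0^n,\quad i=1,\dots,n. \tag{1}$$

This is system (8) of Bleylevens et al. (2007). The *state vector* $w_t$ consists of the values of $y$ on $t+Q$, and the initial state $w_0$ is given.

## 3 Problem statement

**Definition 3.1** A *step of type $i$ with base $s$* is one application of (1). It *reads* the points of $s+S_i$ and *produces* the point $s+me_i$. A point is *known* if it lies in $Q$ or has already been produced. A *computation of $y_t$* is a finite sequence of steps, each reading only known points, after which $t$ is known. The least number of steps in such a computation is denoted by $C(t)$.

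We ask how $C(t)$ grows with $|t|$. Giving each recursion its own fixed positive cost, such as a flop count, changes the answer by at most constant factors.

## 4 Linear complexity for computing a single value

The following result contains Theorem 6.1 of Bleylevens et al. (2007), including the explicit estimate behind it.

**Theorem 4.1** *Suppose that none of the $f^{(i)}$ is the zero polynomial. Then every computation of $y_t$ contains at least $\lfloor t_i/m\rfloor$ steps of type $i$, for each $i$.*

**Proof.** Let $M$ be the largest $i$-th coordinate of a known point, so that initially $M<m$. A step with base $s$ reads a known point $\ge s$, so $s_i\le M$, and hence the step raises $M$ by at most $m$ if it has type $i$ and not at all otherwise. A computation with $k$ steps of type $i$ therefore ends with $t_i\le M<(k+1)m$. $\square$

Adding over $i$ gives the linear lower bound:

$$C(t)\ \ge\ \sum_{i=1}^n\Big\lfloor\frac{t_i}{m}\Big\rfloor\ \ge\ \Big\lceil\frac{|t|-n(m-1)}{m}\Big\rceil . \tag{2}$$

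The right-hand side is the bound that the original argument yields.

**Example 1** Let every $f^{(i)}$ be a non-zero constant, so that a step of type $i$ reads just $s$ and produces $s+me_i$. Starting from the point of $Q$ congruent to $t$ modulo $m$, one reaches $t$ with $\lfloor t_i/m\rfloor$ steps of type $i$ for each $i$. Thus Theorem 4.1 is sharp for all $n$, $m$ and $t$. At $t=(m,\dots,m)$ it gives the true value $n$, whereas the right-hand side of (2) is $\lceil n/m\rceil$.

**Remark.** The hypothesis of Theorem 4.1 only says that every step reads something. The original proof needs this too: if $f^{(i)}=0$, then a single step gives $y_t=0$ whenever $t_i\ge m$, and no linear lower bound holds. Even for such systems the conclusion of Theorem 4.1 is valid at every $t$ with $y_t\ne0$. Indeed, a step that produces a non-zero value must read one, so the proof applies with $M$ taken over the known points with non-zero value.

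For the upper bound, Bleylevens et al. (2007) apply $|t|$ Stetter-Möller matrices in succession. Their idea of moving the state one unit at a time needs only the translation invariance of (1).

**Proposition 4.2** *The state vector $w_t$, and in particular $y_t$, can be computed in at most $K|t|$ steps, where $K=\binom{nm+1}{n}$.*

**Proof.** A point outside $Q$ has a coordinate $\ge m$, so it can be produced from points of smaller total time. The set $\Delta_{n(m-1)+1}$ has $K$ points and contains $e_i+Q$. Hence at most $K$ steps, taken in order of increasing total time, lead from $Q$ to $e_i+Q$. With their bases translated by $p$, the same steps lead from $p+Q$ to $p+e_i+Q$. After $|t|$ such rounds we reach $t+Q$. $\square$

Thus $C(t)=\Theta(|t|)$ as $|t|\to\infty$, for every fixed system in which no $f^{(i)}$ is zero.

## 5 The shortest path problem in the 2D-case

This section is not needed for Theorem 4.1. Throughout it, $n=2$, the recursions are *full*, meaning that $S_1=S_2=\Delta_{m-1}$, and every step has cost 1.

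The *shortest path problem* asks for a computation of $y_t$ with $C(t)$ steps. In its *relaxation*, a step that produces a point of $L_k$ needs only its inputs on $L_{k-1}$ to be known. In both problems the steps can be ordered by total time, and we describe a solution by the set of points it produces.

Label the points of each diagonal $L_k$ by their first coordinates. A step with base $s$ that produces the point $u$ of $L_k$ reads on $L_{k-1}$ the set $s+L_{m-1}$. We call this set its *window*. In terms of labels, the window is

$$\{b,b+1,\dots,b+m-1\},\qquad b=u-m\ \text{ for type 1},\quad b=u\ \text{ for type 2}. \tag{3}$$

For both types, $b\equiv u \pmod m$.

**Lemma 5.1** *The windows of $m$ steps that produce $m$ consecutive points of a diagonal cover at least $2m-1$ points. If they cover exactly $2m-1$ points, then these are consecutive.*

**Proof.** The left ends of the windows are distinct, because they are distinct modulo $m$. Taken from left to right, the first window covers $m$ points and each later one adds at least one. It adds exactly one only if it is the preceding window shifted by 1. $\square$

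This count is the familiar proof that a sumset of finite non-empty sets of integers satisfies $\#(A+B)\ge\#A+\#B-1$, see Nathanson (1996).

The construction of solutions rests on the following observation, which is the sliding triangle of Bleylevens et al. (2007, Proposition 7.6):

$$\text{if } p+\Delta_{2m-2} \text{ is known, then any point of } p+L_{2m-1} \text{ can be produced in one step.} \tag{4}$$

Indeed, each $a\in L_{2m-1}$ has a coordinate $a_i\ge m$, and the step of type $i$ with base $p+a-me_i$ reads only points of $p+\Delta_{2m-2}$.

The next result gives their Proposition 7.4 and Corollary 7.5, together with the optimal cost.

**Proposition 5.2** *Let $n=2$, with full recursions and uniform costs. Suppose that $\ell=|t|\ge2m$, and put $h=\ell-2m$. Then*

$$C(t)=(2m-1)h+m^2+1. \tag{5}$$

*The shortest path problem and its relaxation have the same optimal solutions. These are obtained by choosing a type $i$ and points*

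$$0=p_0\le p_1\le\dots\le p_h\le s=t-me_i,\qquad |p_j|=j,$$

*and producing*

*(i) the points of $\Delta_{2m-2}\setminus Q$;*

*(ii) the points of $p_j+L_{2m-2}$, for $j=1,\dots,h$;*

*(iii) the points of $s+L_{m-1}$, and then $t$.*

**Proof.** *Feasibility.* Such a choice exists, since some $t_i\ge m$ and then $|s|=h+m$. Part (i) is carried out in order of increasing total time. The points of $p_j+\Delta_{2m-2}$ outside $p_{j-1}+\Delta_{2m-2}$ form the set $p_j+L_{2m-2}\subseteq p_{j-1}+L_{2m-1}$. By (4), part (ii) is therefore feasible and makes $p_h+\Delta_{2m-2}$ known. Likewise, the points of $s+\Delta_{m-1}$ outside $p_h+\Delta_{2m-2}$ form the set $s+L_{m-1}\subseteq p_h+L_{2m-1}$, so part (iii) is feasible. The three parts take $m(m-1)$, $(2m-1)h$ and $m+1$ steps, which add up to (5).

*Optimality.* Take any computation of $y_t$ for the relaxation, and let $D_k$ be the set of points of $L_k$ that are known at its end. For $k\ge2m-1$ the diagonal $L_k$ misses $Q$, so every point of $D_k$ has been produced and has a window in $D_{k-1}$. Descending from $t$, we see that each of $D_{\ell-1},\dots,D_{2m-1}$ contains $m$ consecutive points. By Lemma 5.1, each of $D_{\ell-2},\dots,D_{2m-2}$ contains at least $2m-1$ points. In particular $D_{2m-2}=L_{2m-2}$.

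If $D_k=L_k$ and $m\le k\le2m-2$, then the points $(0,k)$ and $(k,0)$ have been produced. Their windows are necessarily $\{0,\dots,m-1\}$ and $\{k-m,\dots,k-1\}$, and these cover $L_{k-1}$. As $\Delta_{m-1}\subseteq Q$, all of $\Delta_{2m-2}$ is known. On every diagonal the computation thus produces at least as many points as (i)–(iii). This proves (5) for both problems.

*Equality.* In an optimal solution all these counts are exact and nothing else is produced. Hence $D_{\ell-1}=s+L_{m-1}$, where $s$ is the base of the step producing $t$. By Lemma 5.1, for $0\le j\le h$ we have $D_{2m-2+j}=p_j+L_{2m-2}$ for some point $p_j$ with $|p_j|=j$. Every produced point is $\ge$ some point of its window. The coordinatewise minima $p_0,\dots,p_h,s$ of these sets therefore form an increasing chain, as required. $\square$

Finally we recover the classification in Proposition 7.3 of Bleylevens et al. (2007). Let $k\ge2m$, so that $L_k$ and $L_{k-1}$ both miss $Q$. A non-empty set $P\subseteq L_k$ is a *stable pattern* if some translate $P'\subseteq L_{k-1}$ of $P$ contains a window for every point of $P$. It is *minimal* if no proper subset is a stable pattern.

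**Proposition 5.3** *Let $n=2$, with full recursions, and let $k\ge2m$. The minimal stable patterns in $L_k$ are precisely the sets of $2m-1$ consecutive points. For such a set $P$, each of $P-e_1$ and $P-e_2$ can serve as $P'$, provided that it lies in $\mathbb N_0^2$.*

**Proof.** A set of $2m-1$ consecutive points has the form $P=p+L_{2m-2}$ with $p\neq0$. Whenever $p_i\ge1$, observation (4) applied at $p-e_i$ shows that $P$ is stable with $P'=P-e_i$. It remains to show that every stable pattern $P$ contains $2m-1$ consecutive points.

Fix a window in $P'$ for each point of $P$. Call a maximal run of consecutive points a *block* if it has at least $m$ points. Every window lies in a block of $P'$, and $P$ and $P'$ have the same number $r\ge1$ of blocks. Call a label $u$ a *gap* if $u-1$ and $u+1$ lie in different blocks of $P'$. There are at most $r-1$ gaps, so some block $B$ of $P$ contains none.

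By (3), the window of $u$ contains $u-1$ or $u$, and that of $u+1$ contains $u$ or $u+1$. These two windows therefore lie in the same block unless $u$ is a gap. Hence the windows of all points of $B$ lie in one block of $P'$, which has at least $2m-1$ points by Lemma 5.1. Its translate in $P$ is the required run. $\square$

## 6 Conclusions and Discussion

The lower bounds above come from one fact: a step of type $i$ produces the point obtained by adding $me_i$ to its base. It makes progress along one axis only, which gives Theorem 4.1. It also preserves residues modulo $m$, which gives Lemma 5.1 and with it the exact cost for full recursions in two dimensions.

For $n\ge3$ and full recursions, Section 4 determines the order of growth of $C(t)$ but not its exact value. We do not solve the shortest path problem in that case.
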